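\documentclass[10pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Verifying Fairness of Quantum Models with Many Outcomes: A Fourth-Root Approximation in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
The individual fairness of a quantum decision model is determined by its Lipschitz constant $K^*$. Guan, Fang and Ying compute this constant in time exponential in the number of measurement outcomes. For an unrestricted number of outcomes the problem is NP-hard, and known polynomial-time methods determine $K^*$ only up to a factor of about $\sqrt N$, where $N$ is the input dimension. We prove that, for every fixed $\eta>0$, a semidefinite program of polynomial size determines $K^*$ up to a factor $O(N^{1/4+\eta})$, however many outcomes the model has. The same holds for the trace-norm contraction coefficient of an arbitrary quantum channel. The exponent $1/4$ is optimal for constant levels of our sum-of-squares hierarchy. Any polynomial-time algorithm with a smaller exponent would strongly refute random 3XOR formulas below the conjectured threshold. The main step is an inequality showing that a large moment tensor of a pseudo-distribution is always detected by a single quadratic form.
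\end{abstract}

\section{Introduction}

\textbf{Fairness of Quantum Decision Models}: A quantum decision model applies a noisy circuit to a state that encodes an individual, and then measures the result. It is individually fair~\cite{dwork} if close input states give close outcome distributions. Guan, Fang and Ying~\cite{gfy} showed that this property depends on a single number, the Lipschitz constant $K^*$ of the model. Their main theorem expresses $K^*$ as a maximum of eigenvalue differences over all subsets of the outcome set $\cO$. It leads to an exact verifier with stated cost $O(N^5+2^{|\cO|}|\cO|N^2)$ for inputs of dimension $N$.

\smallskip
\textbf{The Cost of Many Outcomes}: The factor $2^{|\cO|}$ is harmless for binary decisions. For a model that recommends one of many items, or that measures a whole register, it is doubly exponential in the number of measured qubits. Removing it requires giving up exactness unless $\mathrm{P}=\mathrm{NP}$: Delsol, Fawzi, Kochanowski and Ramachandran~\cite{dfkr} proved that approximating $K^*$ within any constant factor below $\sqrt{\pi/2}$ is NP-hard. On the algorithmic side, the best factor we know how to obtain from earlier work is $O(\sqrt{N/\log N})$. This leaves open how accurately fairness can be certified in time polynomial in both $N$ and $|\cO|$.

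\smallskip
\textbf{Contributions of This Paper}: We determine the exponent of $N$ in this question. The upper bound is unconditional, and the lower bound for general algorithms rests on a standard average-case assumption.
\begin{enumerate}
\item[(1)] \textit{\textbf{Algorithm}}: For every fixed $\eta>0$, a deterministic polynomial-time algorithm returns a number $\widehat K$ with
\[K^*\le \widehat K\le O(N^{1/4+\eta})\,K^*\]
(Theorem~\ref{thm:main}). The factor does not depend on $|\cO|$. The result extends to models with quantum outputs (Theorem~\ref{thm:channel}).
\item[(2)] \textit{\textbf{Moment Inequality}}: The Euclidean norm of a moment tensor is the best value of an arbitrary test on many copies of a vector. We show that, at a suitable constant order, a power of one quadratic form does almost as well (Theorem~\ref{thm:moment}).
\item[(3)] \textit{\textbf{Optimality}}: On a family of random models, every constant level of the relaxation overestimates $K^*$ by a factor $N^{1/4-\eta}$. A polynomial-time $N^{1/4-\eta}$-approximation of any kind would strongly refute random 3XOR with $\ell$ variables and about $\ell^{3/2-\eta}$ equations (Theorem~\ref{thm:lower}).
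\end{enumerate}
The result has two limitations. The degree of the polynomial running time grows extremely fast as $\eta$ decreases, so the exact algorithm of~\cite{gfy} remains the practical choice for few outcomes. Also, our verifier can prove that a model is unfair, but it does not construct a biased pair of states.

\subsection{Related Works and Challenges}

\textbf{Contraction Coefficients:} The constant $K^*$ is the trace-norm contraction coefficient of a quantum-to-classical channel. Doeblin coefficients give efficiently computable upper bounds on it~\cite{ghnw}. A convergent semidefinite hierarchy appears in~\cite{dfkr}. Ta and Tran~\cite{tatran} give a sum-of-squares hierarchy whose multiplicative error converges quadratically in the level, with constants depending on the input dimension. Our question is different: the level is fixed and the dimension grows.

\smallskip
\textbf{The Square-Root Barrier:} Up to a factor two, computing $K^*$ is a matrix cube problem (Lemma~\ref{lem:cube}). The relaxation of Ben-Tal and Nemirovski~\cite{btn} solves it within $O(\sqrt N)$, and their bound is sharp for that relaxation~\cite{hkms}. Guessing one vector at random, as Khot and Naor do~\cite{khotnaor}, and then applying Nesterov's relaxation~\cite{nesterov} gives $O(\sqrt{N/\log N})$. A fourth-root factor is familiar for random tensors~\cite{hss}. For worst-case inputs, Hopkins and Tiegel~\cite{hoptie} obtained polynomial improvements for the $2\to q$ norm. We are not aware of an earlier factor $N^{1/2-c}$, $c>0$, for $K^*$. One difficulty is that the cube cannot be replaced by a fixed weighted ball, which loses a factor $\sqrt N$ already for diagonal matrices. Our analysis chooses a separate ball for each quadratic test.

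\smallskip
\textbf{Borrowed Techniques:} We analyze the sum-of-squares hierarchy~\cite{lasserre} through pseudo-expectations, as in~\cite{bks}. Lemma~\ref{lem:upper} combines a change of density in the style of Pietsch and Maurey~\cite{maurey} with the trace-moment method. Theorem~\ref{thm:moment} relies on the recent weak multiplicativity theorem of Guo, Yao and Zhou~\cite{gyz}, who also report independent work of Nilsson. The reflection step in its proof is a regularized form of the polar Cauchy--Schwarz inequality used in~\cite{gyz}. In spirit, the theorem is a noncommutative counterpart of the sifting argument of Kelley and Meka~\cite{km}.

\section{Quantum Decision Models and Their Fairness}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. Between Hermitian matrices, $\le$ is the positive semidefinite order.

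\begin{definition}
A quantum decision model $\cA=(\cE,\{M_i\}_{i\in\cO})$ consists of a quantum channel with input dimension $N$ and a measurement. Its effects are $W_i=\cE^\dagger(M_i^\dagger M_i)$, and its output on a state $\rho$ is the distribution $\cA(\rho)=(\tr W_i\rho)_{i\in\cO}$. For $0<\varepsilon,\delta\le1$, it is $(\varepsilon,\delta)$-fair if states at trace distance at most $\varepsilon$ always give distributions at total variation distance at most $\delta$.
\end{definition}

The input to our algorithms is the list of effects, whose entries have rational real and imaginary parts. This list can be computed from Kraus matrices in polynomial time. Let $K^*$ be the least Lipschitz constant of $\cA$ for the two distances above.

\begin{theorem}[{Guan, Fang and Ying~\cite[Theorems 1 and 3]{gfy}}]\label{thm:gfy}
The model $\cA$ is $(\varepsilon,\delta)$-fair exactly when $K^*\varepsilon\le\delta$. Moreover,
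\[K^*=\max_{A\subseteq\cO}\Big[\lambda_{\max}\Big(\sum_{i\in A}W_i\Big)-\lambda_{\min}\Big(\sum_{i\in A}W_i\Big)\Big].\]
\end{theorem}

It is convenient to work with real matrices. Put $n=2N$, write $W_i-\frac{\tr W_i}{N}I=H_i'+\imath H_i''$ with $H_i',H_i''$ real, and define
\[H_i=\begin{pmatrix}H_i'&-H_i''\\H_i''&H_i'\end{pmatrix},\qquad H(s)=\sum_{i\in\cO}s_iH_i,\qquad R=\max_{s\in[-1,1]^{\cO}}\|H(s)\|_{\op}.\]

\begin{lemma}\label{lem:cube}
$R/2\le K^*\le R$.
\end{lemma}
\begin{proof}
Let $s$ equal $1$ on $A$ and $-1$ elsewhere. Then $\sum_is_iW_i=2\sum_{i\in A}W_i-I$. Hence $2K^*$ is the maximum of $\lambda_{\max}(H(s))-\lambda_{\min}(H(s))$ over sign vectors $s$. Since $H(s)$ is traceless, this difference lies between $\|H(s)\|_{\op}$ and $2\|H(s)\|_{\op}$. By convexity, $R$ is attained at a sign vector. \qed
\end{proof}

\section{Defining the Relaxation}\label{sec:relax}

Consider real polynomials in $s\in\RR^{\cO}$ and $y\in\RR^n$. We write $p\preceq q$ \emph{in degree $r$} if $q-p$ is a sum of terms $h^2g$, each of degree at most $r$, where $h$ is a polynomial and $g$ is $1$, $1-\|y\|^2$ or one of the $1-s_i^2$.

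\begin{definition}[Relaxed Lipschitz Constant]
Let $r\ge4$ be even. A pseudo-expectation of degree $r$ is a linear functional $L$ on the polynomials of degree at most $r$ such that $L(1)=1$, and $L(p)\le L(q)$ whenever $p\preceq q$ in degree $r$. We set
\[v=H(s)y,\qquad U_r=\max_L\ L(\|v\|^2)^{1/2},\]
where the maximum is over all such $L$.
\end{definition}

Evaluation at a feasible point is a pseudo-expectation, so $U_r\ge R\ge K^*$. We will use three standard properties, valid whenever all polynomials shown have degree at most $r$.
\begin{enumerate}
\item[(P1)] For vectors of polynomials, $L(\langle p,q\rangle)^2\le L(\|p\|^2)\,L(\|q\|^2)$.
\item[(P2)] If $p$ is a sum of squares, then $L(p^m)^{1/m}$ is nondecreasing in $m$.
\item[(P3)] If $m$ is a power of two, then $L(p_1\cdots p_m)\le\max_lL(p_l^m)$.
\end{enumerate}
Property (P1) is the Cauchy--Schwarz inequality. It gives $L(p^m)^2\le L(p^{m-1})L(p^{m+1})$ and hence (P2). It also gives (P3), by splitting the product in half and using induction.

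\begin{lemma}\label{lem:solve}
For fixed $r$, a rational number $\widehat K\in[U_r,2U_r]$ can be computed in deterministic polynomial time.
\end{lemma}
\begin{proof}
The number $U_r^2$ is the value of a semidefinite program of size $(N|\cO|)^{O(r)}$, whose variables are the values of $L$ on monomials. Every monomial $\mu$ of degree at most $r/2$ satisfies $\mu^2\preceq1$, so by (P1) all these variables lie in $[-1,1]$. Integration over a small rational box around the origin gives a strictly feasible rational point of polynomial bit size. The ellipsoid method~\cite{gls} therefore finds $U_r^2$ to any polynomial number of bits. This suffices, because $U_r$ is at least the largest absolute entry of the $H_i$, and $U_r=0$ if they all vanish. \qed
\end{proof}

\section{Characterizing Pseudo-Moments}

Fix a pseudo-expectation $L$. The moment matrix
\[\Psi_m=L\big((vv^T)^{\otimes m}\big)\]
is positive semidefinite of size $n^m$, and has the same entries as the tensor $L(v^{\otimes2m})$. For a power of two $k$ such that $L$ has degree at least $4k$, define
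\[\phi_k=\max_{1\le m\le k}\|\Psi_m\|^{1/m},\qquad
\theta_k=\max_{Q\ge0,\ \|Q\|\le1}L\big((v^TQv)^k\big)^{1/k},\]
where $Q$ ranges over real symmetric $n\times n$ matrices. We bound each of these quantities in terms of the other.

\subsection{Quadratic Tests and the Lipschitz Constant}

The first bound is the only place where the true value $R$ restricts $L$.

\begin{lemma}\label{lem:upper}
Let $k\ge2$ be a power of two and let $L$ have degree at least $4k$. Then
\[\theta_k\le3R\,n^{1/k}\,\phi_k^{1/2}.\]
\end{lemma}
\begin{proof}[Outline]
After weighting the outcomes in a way that depends on $Q$, we write $v^TQv=z^TA(v)y$. Here $\|z\|\le1$, and $A(v)$ is a matrix that is linear in $v$ and has small coefficients. The $k$-th power of this expression is at most $\tr(A(v)^TA(v))^{k/2}$, a polynomial in $v$ alone. Appendix~\ref{app:upper} contains the proof.
\end{proof}

\subsection{Quadratic Tests and Moment Tensors}

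Since $L((v^TQv)^k)=\langle\Psi_k,Q^{\otimes k}\rangle$, we always have $\theta_k\le\phi_k$. The next theorem gives an approximate converse. It holds for any vector $v$ of $n$ quadratic polynomials.

\begin{theorem}\label{thm:moment}
For every $0<\gamma\le1/2$ there are a power of two $M$ and an integer $n_0$ with the following property. Suppose that $n\ge n_0$, that $L$ has degree at least $4M$, and that $0<\phi_M\le n^3\phi_1$. Then some power of two $k$ with $1/\gamma\le k\le M$ satisfies
\[\phi_k\le2n^{4\gamma}\,\theta_k.\]
\end{theorem}
\begin{proof}[Outline]
We choose a long range of orders on which $\phi_k$ is nearly constant. If $\theta_k$ is small there, we show that any substantial part of the Euclidean norm of a moment matrix reappears, at a possibly different order, on smaller eigenvalues. Repeating this step leads to eigenvalues too small to carry that norm. Appendix~\ref{app:moment} contains the proof.
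\end{proof}

\section{Fairness Verification}

\subsection{Approximating the Lipschitz Constant}

\begin{theorem}\label{thm:main}
For every $0<\eta<1/4$ there are constants $r(\eta)$ and $C(\eta)$ such that every quantum decision model with input dimension $N$, and with any number of outcomes, satisfies
\[K^*\le U_{r(\eta)}\le C(\eta)\,N^{1/4+\eta}\,K^*.\]
In particular, for fixed $\eta$, the constant $K^*$ can be approximated within a factor $O(N^{1/4+\eta})$ in deterministic polynomial time.
\end{theorem}
\begin{proof}
Only the upper bound remains to be proved, and we may assume $R>0$. Take $M$ and $n_0$ from Theorem~\ref{thm:moment} for $\gamma=\eta/3$. Put $r=4M$ and let $L$ attain $U_r$.

Let $k$ be a power of two with $2\le k\le M$, and let $m\le k$. By (P2) and the choice $Q=I/\sqrt n$,
\[\|\Psi_m\|^{1/m}\le(\tr\Psi_m)^{1/m}=L(\|v\|^{2m})^{1/m}\le\sqrt n\,\theta_k.\]
Therefore
\begin{equation}\label{eq:identity}
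\phi_k\le\sqrt n\,\theta_k\qquad\text{and}\qquad U_r^2\le\sqrt n\,\theta_k.
\end{equation}
Lemma~\ref{lem:upper} now gives $\theta_M^2\le9R^2n\,\phi_M\le9R^2n^{3/2}\theta_M$. So $\phi_M$ and $U_r^2$ are both at most $9R^2n^2$. This settles the case $n<\max\{n_0,81\}$ if $C(\eta)$ is large enough.

For larger $n$, we have $\phi_1\ge\tr\Psi_1/\sqrt n=U_r^2/\sqrt n\ge R^2/\sqrt n$, and thus $0<\phi_M\le n^3\phi_1$. Let $k$ be given by Theorem~\ref{thm:moment}. Applying Lemma~\ref{lem:upper} again,
\[\theta_k^2\le9R^2n^{2\gamma}\phi_k\le18R^2n^{6\gamma}\theta_k.\]
Hence $\theta_k\le18R^2n^{2\eta}$, and \eqref{eq:identity} yields $U_r^2\le18R^2n^{1/2+2\eta}$. Since $R\le2K^*$ and $n=2N$, we obtain $U_r\le12N^{1/4+\eta}K^*$. The algorithmic statement follows from Lemma~\ref{lem:solve}. \qed
\end{proof}

\subsection{Fairness Verification Algorithm}

Algorithm~\ref{alg} turns this estimate into a verifier.

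\begin{algorithm}[ht]
\caption{FairBound$_\eta(\cA,\varepsilon,\delta)$}\label{alg}
\begin{algorithmic}[1]
\Require The effects of a model $\cA$ with input dimension $N$, and $0<\varepsilon,\delta\le1$.
\Ensure \textbf{fair}, \textbf{unfair} or \textbf{unknown}.
\State Compute $\widehat K\in[U_{r(\eta)},2U_{r(\eta)}]$ by Lemma~\ref{lem:solve}
\State $a\gets\lceil2C(\eta)N^{1/4+\eta}\rceil$
\If{$\widehat K\varepsilon\le\delta$} \Return \textbf{fair}
\ElsIf{$\widehat K\varepsilon>a\delta$} \Return \textbf{unfair}
\Else\ \Return \textbf{unknown}
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{corollary}
For fixed rational $\eta\in(0,1/4)$, Algorithm~\ref{alg} runs in time polynomial in $N$, $|\cO|$ and the bit size of the input. The answers \textbf{fair} and \textbf{unfair} are always correct. The answer \textbf{unknown} occurs only if $K^*/a\le\delta/\varepsilon<aK^*$.
\end{corollary}
\begin{proof}
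Combine $K^*\le\widehat K\le aK^*$ with Theorem~\ref{thm:gfy}. \qed
\end{proof}

\subsection{Models with Quantum Outputs}

A circuit may have to be certified before the final measurement is chosen. The relevant constant is then the contraction coefficient
\[K^*(\cE)=\max_{\rho\ne\sigma}\frac{\|\cE(\rho)-\cE(\sigma)\|_1}{\|\rho-\sigma\|_1}.\]

\begin{theorem}\label{thm:channel}
Fix $\eta>0$. Given a quantum channel $\cE$ with input dimension $N$, arbitrary output dimension and rational Choi matrix, one can approximate $K^*(\cE)$ within a factor $O(N^{1/4+\eta})$ in deterministic polynomial time.
\end{theorem}
\begin{proof}[Outline]
The cube is replaced by the unit ball of the operator norm. Lemma~\ref{lem:upper} remains true with a larger absolute constant, and the rest of the argument is unchanged. Appendix~\ref{app:channel} contains the proof.
\end{proof}

\section{Evaluation on Random Models}

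We now show that the exponent $1/4$ is attained. The connection between tensor norms and the refutation of random 3XOR is known, for example from Barak and Moitra~\cite{bm}.

\subsubsection{Models:} Fix $0<\eta<1/4$ and put $\Delta=\ell^{1/2-\eta}$. Independently for each ordered triple $(i,j,h)$ of distinct elements of $[\ell]$, let $T_{ijh}$ be a uniform sign with probability $\Delta/\ell^2$, and zero otherwise. All other entries of $T$ are zero. The nonzero entries define a random 3XOR formula, with equations $x_ix_jx_h=T_{ijh}$ in variables $x\in\{\pm1\}^\ell$. With high probability it has $(1+o(1))\ell^{3/2-\eta}$ equations. Let $T_i=(T_{ijh})_{j,h}$. We consider the model with $N=2\ell$ and effects
\[W_{i,\pm}=\frac1{2\ell}\Big(I\pm\frac{B_i}{\ell}\Big),\qquad B_i=\begin{pmatrix}0&T_i\\T_i^T&0\end{pmatrix}.\]
These matrices sum to $I$, and they are positive semidefinite because $\|T_i\|_{\op}\le\ell$.

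\subsubsection{Results:} A \emph{strong refutation algorithm} always outputs a valid upper bound on the fraction of simultaneously satisfiable equations, and outputs $1/2+o(1)$ on a random formula with high probability. It is a standard conjecture that no such algorithm runs in polynomial time at $\ell^{3/2-\eta}$ equations; see~\cite{bm}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item For every fixed even $r\ge4$, the random model above satisfies $U_r\ge N^{1/4-\eta}K^*>0$ with high probability.
\item If $K^*$ can be approximated within a factor $O(N^{1/4-\eta})$ in polynomial time, then the random formula above can be strongly refuted in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}[Outline]
With high probability $\ell^2K^*=O(\sqrt\Delta\log^{3/2}\ell)$. A good assignment would force $\ell^2K^*=\Omega(\Delta)$, and a good pseudo-assignment forces $\ell^2U_r=\Omega(\Delta)$. Appendix~\ref{app:lower} contains the proof.
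\end{proof}

\section{Conclusion}

The enumeration of outcome subsets in fairness verification can be replaced by a polynomial-size semidefinite program, at the price of a factor $O(N^{1/4+\eta})$ in the Lipschitz constant. Under the random 3XOR conjecture, no smaller exponent is possible. Two questions remain open. One is whether a pair of states attaining the certified lower bound can be found in polynomial time; our use of weak multiplicativity is not constructive. The other is whether a moderate level of the hierarchy suffices; our level $r(\eta)$ is a tower of exponentials of height $(1/\eta)^{O(1/\eta)}$.

\clearpage
\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

We begin with the trace estimate.

\begin{lemma}\label{lem:trace}
Let $A_1,\dots,A_n$ be real matrices of equal size with $n$ columns, such that
\[\sum_aA_a^TA_a\le\kappa^2I\qquad\text{and}\qquad\sum_aA_aA_a^T\le\kappa^2I.\]
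Put $A(v)=\sum_av_aA_a$, and let $z$ be a vector of linear polynomials with $\|z\|^2\preceq1$ in degree two. If $k\ge2$ is a power of two and $L$ has degree at least $4k$, then
\[L\big((z^TA(v)y)^k\big)\le n\,\kappa^k\,\|\Psi_{k/2}\|.\]
\end{lemma}
\begin{proof}
Let $t=z^TA(v)y$ and $B=A(v)^TA(v)$. We claim that $t^{2j}\preceq y^TB^jy$ in degree $8j$ whenever $j$ is a power of two. For $j=1$, Lagrange's identity gives
\[t^2\preceq\|z\|^2\|A(v)y\|^2\preceq y^TBy.\]
If $p\preceq q$ and both are sums of squares, then $p^2\preceq q^2$, because $q^2-p^2=(q-p)(q+p)$. So the claim for $j$ implies
\[t^{4j}\preceq(y^TB^jy)^2\preceq\|y\|^2\|B^jy\|^2\preceq y^TB^{2j}y,\]
which is the claim for $2j$.

Each $B^j$ has the form $C^TC$ for a polynomial matrix $C$, so $y^TB^jy\preceq\|C\|^2\|y\|^2\preceq\tr B^j$. Thus $t^k\preceq\tr B^{k/2}=\langle Z,v^{\otimes k}\rangle$, where
\[Z_{a_1\dots a_k}=\tr\big(A_{a_1}^TA_{a_2}\cdots A_{a_{k-1}}^TA_{a_k}\big).\]
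Use $(\tr X)^2\le n\|X\|^2$, and sum over $a_1,a_2,\dots,a_k$ in this order. Each summation removes one matrix at the cost of a factor $\kappa^2$, and at the end $\|I\|^2=n$ remains. Hence $\|Z\|\le n\kappa^k$. Finally, $L(t^k)\le\|Z\|\,\|\Psi_{k/2}\|$. \qed
\end{proof}

Next comes the change of density.

\begin{lemma}\label{lem:density}
Let $Z_i$ be finitely many real positive semidefinite matrices. Suppose that $\sum_i(\tr Z_i\omega)^{1/2}\le\pi/2$ for every real density matrix $\omega$. Then $\sum_iZ_i/p_i\le4I$ for some strictly positive probability vector $p$.
\end{lemma}
\begin{proof}
The function $\sum_i\tr(Z_i\omega)/p_i$ is convex in $p$ and linear in $\omega$, and $\omega$ ranges over a compact convex set. Its infimum over $p$ is $(\sum_i(\tr Z_i\omega)^{1/2})^2\le\pi^2/4<4$. The minimax theorem gives the claim. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:upper}]
We may assume $R>0$. Fix $Q\ge0$ with $\|Q\|\le1$, and put $G_i=QH_i/R$. Choosing the signs $s_i$ suitably, we see that for all vectors $w,w'$ and all matrices $X$,
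\begin{equation}\label{eq:two}
\sum_i|w^TG_iw'|\le\|Qw\|\,\|w'\|,\qquad\sum_i|\langle G_i,X\rangle|\le\|X\|.
\end{equation}
The second inequality uses $\|QH(s)\|\le\|Q\|\,\|H(s)\|_{\op}\le R$.

Let $g,g'$ be independent standard Gaussian vectors. For any matrix $X$,
\[\EE|g^TXg'|=\sqrt{2/\pi}\;\EE\|Xg'\|\ge(2/\pi)\|X\|.\]
So for a density matrix $\omega$, the first inequality in \eqref{eq:two} gives
\[\sum_i\|G_i\omega^{1/2}\|\le\frac\pi2\,\EE\|Qg\|\;\EE\|\omega^{1/2}g'\|\le\frac\pi2.\]
Thus Lemma~\ref{lem:density} applies to the matrices $G_i^TG_i$.

Now let $g_i\in\RR^{n^2}$ list the entries of $G_i$, and let $X$ be a centered Gaussian matrix whose covariance is a density matrix $\Omega$. The second inequality in \eqref{eq:two} gives
\[\sum_i(g_i^T\Omega g_i)^{1/2}=\sqrt{\pi/2}\;\EE\sum_i|\langle G_i,X\rangle|\le\sqrt{\pi/2}.\]
Thus Lemma~\ref{lem:density} also applies to the matrices $g_ig_i^T$. The average $p$ of the two resulting probability vectors satisfies
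\[\sum_iG_i^TG_i/p_i\le8I,\qquad\sum_ig_ig_i^T/p_i\le8I.\]

Define $(A_a)_{ib}=(G_i)_{ab}/\sqrt{p_i}$ and $z_i=\sqrt{p_i}\,s_i$. Then $\sum_aA_a^TA_a$ is the first of these two sums. The matrix $\sum_aA_aA_a^T$ is the Gram matrix of the vectors $g_i/\sqrt{p_i}$, so it has the same operator norm as the second sum. Moreover, $\|z\|^2\preceq1$ and $v^TQv=R\,z^TA(v)y$. Lemma~\ref{lem:trace} with $\kappa=3$ gives
\[L\big((v^TQv)^k\big)\le n(3R)^k\|\Psi_{k/2}\|\le n(3R)^k\phi_k^{k/2},\]
as required. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

For a tensor $T$ in a product of $m$ finite-dimensional complex Hilbert spaces, let $\|T\|_{\inj}$ be the maximum of $|\langle T,x_1\otimes\dots\otimes x_m\rangle|$ over unit vectors $x_l$. For tensors $T_u$ of the same order $m$, let $\boxtimes_uT_u$ be their tensor product, regarded as a tensor of order $m$ by grouping the $l$-th factors together for each $l$.

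\begin{theorem}[{Guo, Yao and Zhou~\cite{gyz}}]\label{thm:gyz}
For every finite family of tensors of the same order,
\[\|\boxtimes_uT_u\|_{\inj}\le\prod_u\big(\|T_u\|_{\inj}\,\|T_u\|\big)^{1/2}.\]
\end{theorem}
For $m\ge2$, this is \cite[Theorem 1]{gyz} applied to the rank-one projectors onto the $T_u$; see also Lemma~3.2 there. For $m=1$, it is a trivial equality.

Call a triple $(b,\alpha,\tau)$ \emph{heavy} if the spectral part of $\Psi_b$ with eigenvalues at most $n^{-\alpha b}$ has Euclidean norm at least $n^{-\tau b}$. Since $\Psi_b$ has size $n^b$, every heavy triple satisfies
\begin{equation}\label{eq:heavy}
\alpha\le\tfrac12+\tau.
\end{equation}
The following lemma is the core of the proof.

\begin{lemma}[Descent]\label{lem:descent}
Let $0<\gamma\le1/2$, and suppose that $\phi_k\le1$ and $2\theta_k\le n^{-4\gamma}$. Let $(b,\alpha,\tau)$ be heavy, where $\alpha\ge0$, $b2^b\le k$, $n^\tau\ge4$ and $\tau':=40\tau/\gamma\le1$. Then $(m,\alpha+\gamma,\tau')$ is heavy for some $m\le2^b$.
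\end{lemma}
\begin{proof}
Suppose not. Let $P_m$ project onto the eigenvectors of $\Psi_m$ with eigenvalues above $n^{-(\alpha+\gamma)m}$, and put $P_m^\perp=I-P_m$. For all $m\le2^b$ we then have
\begin{equation}\label{eq:split}
P_m\le n^{(\alpha+\gamma)m}\Psi_m,\qquad\|P_m^\perp\Psi_mP_m^\perp\|\le n^{-\tau'm}.
\end{equation}
For a real tensor $X$ with $h$ legs (indices) of dimension $n$, write $\val(X)=L(\langle X,v^{\otimes h}\rangle)$. If $h\le2k$ is even, then $|\val(X)|\le\|X\|$, because $\phi_k\le1$.

Let $Y$ be the spectral part of $\Psi_b$ with eigenvalues at most $n^{-\alpha b}$, divided by its Euclidean norm. It is both a symmetric matrix and a tensor with $2b$ legs, the first $b$ of which form the left matrix index. Heaviness gives
\begin{equation}\label{eq:Y}
\|Y\|=1,\qquad\val(Y)\ge n^{-\tau b},\qquad\|Y\|_{\op}\le n^{-(\alpha-\tau)b}.
\end{equation}

\smallskip\noindent\emph{Step 1: processing the columns.}
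Arrange the legs of $Y^{\otimes m}$ in $m$ rows and $2b$ columns, with one row for each copy of $Y$. We process columns $1,\dots,b$ in order. Each column is either kept or deleted, and each deletion doubles the number of rows.

After $i$ columns have been processed, we have a set $J\subseteq[i]$ of deleted columns. Put $j=|J|$ and $m=2^j$. We also have a tensor $X$ whose legs fill the $m$ rows of the columns outside $J$. Each kept column $u\in[i]\setminus J$ carries a projector
\[\Pi_u=P_{m_u}^{\otimes m/m_u},\]
where $m_u\le m$ is a power of two. Let $\Pi$ act as $\Pi_u$ on each kept column and as the identity on all other columns. We maintain three invariants:
\begin{enumerate}
\item[(a)] $\|X\|\le1$;
\item[(b)] $X$ is obtained by contracting the columns $J$ of $Y^{\otimes m}$ with a tensor $C$ satisfying $\|C\|\le n^{jm/2}$;
\item[(c)] $w:=\val(\Pi X)\ge\big(4^{-i}\,n^{-\tau b+j\tau'/2}\big)^m$.
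\end{enumerate}
They hold for $i=0$ with $X=Y$ and $C=1$.

To process column $i+1$, insert $I=P_m+P_m^\perp$ on it. This splits $w$ into two terms. If the term with $P_m$ is at least $w/2$, keep the column, set $\Pi_{i+1}=P_m$, and leave $X$ unchanged. The invariants are preserved.

Otherwise the term with $P_m^\perp$ is at least $w/2$, and we delete the column as follows. Regard $X$ as a matrix whose left index, of size $n^m$, consists of the legs in column $i+1$. Let $\xi=P_m^\perp v^{\otimes m}$, and let $\zeta$ be $\Pi$ applied to the tensor power of $v$ on the other legs. Then $L(\xi^TX\zeta)\ge w/2$. Define
\[D=(XX^T)^{1/2}+n^{-m/2}I,\qquad X'=X^TD^{-1}X.\]
We have $\|D\|\le2$ and $\|D^{-1}\|\le n^m$. By (P1) and \eqref{eq:split},
\begin{equation}\label{eq:reflect}
\frac{w^2}4\le L(\xi^TD\xi)\,L(\zeta^TX'\zeta)\le2n^{-\tau'm}\,L(\zeta^TX'\zeta).
\end{equation}
Here $m\le2^{b-1}$, so all degrees are at most $8bm\le4k$.

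The left and right indices of $X'$ together form $2m$ rows of the columns outside $J\cup\{i+1\}$. Take $X'$ as the new tensor, and replace each $\Pi_u$ by $\Pi_u\otimes\Pi_u$. We check the invariants in turn.
\begin{enumerate}
\item[(a)] A singular value $\lambda$ of $X$ becomes $\lambda^2/(\lambda+n^{-m/2})\le\lambda$.
\item[(b)] The new contracting tensor is $C\otimes C\otimes D^{-1}$, of norm at most $n^{(j+1)m}$.
\item[(c)] The new value is $L(\zeta^TX'\zeta)$. By \eqref{eq:reflect} it is at least $w^2n^{\tau'm}/8$, and $8\le4^{2m}$.
\end{enumerate}

\smallskip\noindent\emph{Step 2: a lower bound.}
Consider the data after all $b$ columns have been processed. The number of legs of $X$ is $m(2b-j)$, which is even and at most $2k$. Using (a), (c) and $n^\tau\ge4$, we get
\[1\ge\|\Pi X\|\ge\val(\Pi X)\ge n^{m(-2\tau b+j\tau'/2)}.\]
In particular, few columns were deleted:
\begin{equation}\label{eq:few}
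j\le4\tau b/\tau'=\gamma b/10.
\end{equation}
The projector $\Pi$ acts outside the columns $J$, so (b) gives $\|\Pi X\|\le n^{jm/2}\|\Pi Y^{\otimes m}\|$. Hence
\begin{equation}\label{eq:low}
\|\Pi Y^{\otimes m}\|^2\ge n^{-m(j+4\tau b)}.
\end{equation}

\smallskip\noindent\emph{Step 3: an upper bound.}
Let $\sigma$ be the partial trace of the matrix $Y^2$ over the positions in $J$. By \eqref{eq:Y},
\[\|\sigma\|\le n^{j/2}\|Y^2\|\le n^{j/2-(\alpha-\tau)b}.\]
Regard each $\Pi_u$ as a tensor of order $m$, with one factor for each row. That factor is the Hilbert space of complex $n\times n$ matrices. Since the $\Pi_u$ are projectors,
\begin{equation}\label{eq:grid}
\|\Pi Y^{\otimes m}\|^2=\big\langle\boxtimes_{u\in[b]\setminus J}\Pi_u,\ \sigma^{\otimes m}\big\rangle
\le\|\sigma\|^m\,\big\|\boxtimes_{u\in[b]\setminus J}\Pi_u\big\|_{\inj}.
\end{equation}

By \eqref{eq:split}, we have $\Pi_u\le n^{(\alpha+\gamma)m}\Psi_{m_u}^{\otimes m/m_u}$, and so $\|\Pi_u\|\le n^{(\alpha+\gamma)m}$. If $Q_l$ is complex positive semidefinite, then $v^TQ_lv=v^T(\operatorname{Re}Q_l)v$, where $\operatorname{Re}Q_l\ge0$ and $\|\operatorname{Re}Q_l\|\le\|Q_l\|$. For such matrices, (P3) and (P2) therefore give
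\[0\le\tr\big(\Pi_u(Q_1\otimes\dots\otimes Q_m)\big)\le n^{(\alpha+\gamma)m}\,\theta_k^m\prod_l\|Q_l\|.\]
Every complex matrix $Q$ can be written as $Q^{(1)}-Q^{(2)}+\imath Q^{(3)}-\imath Q^{(4)}$ with $Q^{(t)}\ge0$ and $\sum_t\|Q^{(t)}\|\le2\|Q\|$. It follows that
\[\|\Pi_u\|_{\inj}\le n^{(\alpha+\gamma)m}(2\theta_k)^m\le n^{(\alpha-3\gamma)m}.\]
By Theorem~\ref{thm:gyz}, the injective norm in \eqref{eq:grid} is at most $n^{(\alpha-\gamma)m(b-j)}$.

Comparing \eqref{eq:grid} with \eqref{eq:low}, we find
\[-j-4\tau b\le j/2-(\alpha-\tau)b+(\alpha-\gamma)(b-j).\]
As $\alpha\ge0$ and $\gamma\le1/2$, this implies $\gamma b\le5\tau b+2j$. But $\tau\le\gamma/40$ and \eqref{eq:few} bound the right-hand side by $\gamma b/8+\gamma b/5$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:moment}]
Let $t_*=\lceil2/\gamma\rceil$, and put $\tau_t=(\gamma/40)^{t_*-t}$ for $0\le t\le t_*$. Choose $n_0$ with $n_0^{\tau_0}\ge4$. Let $k_0$ be the least power of two that is at least $1/\gamma$. Obtain $k_{l+1}$ from $k_l$ by applying the map $b\mapsto b2^b$ exactly $t_*$ times; all the $k_l$ are powers of two. Set $M=k_{l_*}$, where $l_*=\lceil3/\tau_0\rceil$.

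The sequence $\phi_{k_l}$ is nondecreasing and lies between $\phi_1$ and $n^3\phi_1$. So $\phi_{k_{l+1}}\le n^{\tau_0}\phi_{k_l}$ for some $l<l_*$. Put $k=k_{l+1}$. Both $\phi_k$ and $\theta_k$ are homogeneous of degree two in $v$, so we may rescale $v$ to make $\phi_k=1$. Then some $b_0\le k_l$ satisfies $n^{-\tau_0b_0}\le\|\Psi_{b_0}\|\le1$, which shows that $(b_0,0,\tau_0)$ is heavy.

Suppose that $2\theta_k<n^{-4\gamma}$. By the choice of $k$, Lemma~\ref{lem:descent} can be applied $t_*$ times in succession. It produces heavy triples $(b_t,t\gamma,\tau_t)$ for $t=1,\dots,t_*$. The last of these has $t_*\gamma\ge2$ and $\tau_{t_*}=1$, which contradicts \eqref{eq:heavy}. Hence $\phi_k=1\le2n^{4\gamma}\theta_k$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:channel}}\label{app:channel}

In this appendix, $c$ denotes an absolute constant that may change from line to line. We use two known inequalities.

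A finite family $Z=(Z_{ab})$ of square matrices can be arranged as a block matrix in four ways. In $[Z]_1$ the pair $(a,b)$ indexes block columns, and in $[Z]_2$ it indexes block rows. In $[Z]_3$ the block in position $(a,b)$ is $Z_{ab}$, and in $[Z]_4$ that block is $Z_{ba}$. The second-order Khintchine inequality of Haagerup and Pisier~\cite{hp} states that, for independent standard Gaussian vectors $g,g'$,
\begin{equation}\label{eq:hp}
\inf_{Z=Z^1+\dots+Z^4}\ \sum_{t=1}^4\big\|[Z^t]_t\big\|_1\le c\;\EE\Big\|\sum_{a,b}g_ag'_bZ_{ab}\Big\|_1.
\end{equation}
The little noncommutative Grothendieck inequality~\cite{haagerup} implies the following. If a linear map $F$ from Hermitian matrices to a Euclidean space satisfies $\|F(S)\|\le\|S\|_{\op}$, then there is a density matrix $\rho$ with $\|F(S)\|^2\le c\tr(\rho S^2)$ for all Hermitian $S$.

\smallskip\noindent\emph{The relaxation.}
For a Hermitian matrix $S$ on the output space, let $H(S)$ be the real form, of size $n=2N$, of the traceless part of $\cE^\dagger(S)$. Put $R=\max_{\|S\|_{\op}\le1}\|H(S)\|_{\op}$. The Jordan decomposition of $\rho-\sigma$ and trace-norm duality give
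\[2K^*(\cE)=\max_{\rho,\sigma}\|\cE(\rho-\sigma)\|_1=\max_{\|S\|_{\op}\le1}\big[\lambda_{\max}(H(S))-\lambda_{\min}(H(S))\big].\]
So $R/2\le K^*(\cE)\le R$.

In Section~\ref{sec:relax}, replace $s$ by the real coordinates of $S$. Replace the terms $h^2(1-s_i^2)$ by $h^\dagger(I-S^2)h$, where $h$ is a vector of complex polynomials, and put $v=H(S)y$. The proofs of Lemma~\ref{lem:solve}, Lemma~\ref{lem:trace} and Theorem~\ref{thm:moment} are unchanged. The proof of Theorem~\ref{thm:main} works with any absolute constant in Lemma~\ref{lem:upper}. It therefore suffices to show that, for $R>0$, $Q\ge0$ and $\|Q\|\le1$,
\begin{equation}\label{eq:goal}
L\big((v^TQv)^k\big)\le n(cR)^k\|\Psi_{k/2}\|.
\end{equation}

\smallskip\noindent\emph{A decomposition.}
Define a bilinear map $Z$ into the Hermitian matrices by $\tr(SZ(w,y))=w^TQH(S)y/R$, and identify it with the family $Z(e_a,e_b)$. Then $\|Z(w,y)\|_1\le\|Qw\|\,\|y\|$. For a real density matrix $\omega$, write $Z_\omega(w,y)=Z(w,\omega^{1/2}y)$. Since $\EE\|Z_\omega(g,g')\|_1\le1$, inequality \eqref{eq:hp} gives
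\[\inf_{Z=Z^1+\dots+Z^4}\ \sum_t\big\|[Z^t_\omega]_t\big\|_1\le c.\]
If $\omega$ is singular, we decompose $Z$ on the support of $\omega$ and assign the remainder to $Z^1$.

The sum is convex in the decomposition. It is continuous and concave in $\omega$, because each term is the trace of the square root of a positive semidefinite matrix that depends linearly on $\omega$. By the minimax theorem, one decomposition works for all $\omega$. Fix it.

For $t=1,3$ let $\Xi_t=[Z^t]_t$, and for $t=2,4$ let $\Xi_t=[Z^t]_t^\dagger$. In each case $b$ is part of the column index. Let $\Xi_t(y)$ be the result of contracting $b$ with $y$. For $X\ge0$ we have $(\tr X^{1/2})^2=\inf_\rho\tr(\rho^{-1}X)$, the infimum being over positive definite density matrices. The function $\tr(\rho^{-1}X)$ is convex in $\rho$ and linear in $X$. A second application of the minimax theorem therefore gives density matrices $\rho_t$ with
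\begin{equation}\label{eq:factor}
\|\rho_t^{-1/2}\,\Xi_t(y)\|\le c\|y\|\qquad\text{for all }y\in\RR^n.
\end{equation}
Here $\rho_1,\rho_2$ act on the output space, and $\rho_3,\rho_4$ act on its tensor product with $\mathbb C^n$. Put $F_t(S,w,y)=\operatorname{Re}\tr(SZ^t(w,y))$. Then $v^TQv=R\sum_{t=1}^4F_t(S,v,y)$.

\smallskip\noindent\emph{The terms $t=3,4$.}
We have $F_t=\operatorname{Re}\langle\rho_t^{1/2}(w\otimes S),\rho_t^{-1/2}\Xi_t(y)\rangle$. Let $E_t$ be the real part of the marginal of $\rho_t$ on $\mathbb C^n$; it is a real density matrix. Lagrange's identity and \eqref{eq:factor} give
\begin{equation}\label{eq:mixed}
F_t(S,w,y)^2\preceq c\tr\big(\rho_t(ww^T\otimes S^2)\big)\preceq c\,w^TE_tw.
\end{equation}
For $w=v$ this holds in degree eight. Repeated squaring and $\|E_t\|\le1$ yield $L(F_t(S,v,y)^k)\le c^k\|\Psi_{k/2}\|$.

\smallskip\noindent\emph{The terms $t=1,2$.}
Let $F_0=F_1+F_2$, and suppose that $\|S\|_{\op}\le1$. For $t=3,4$, applying \eqref{eq:mixed} with $w=e_a$ and maximizing over unit vectors $y$ gives $\sum_{a,b}F_t(S,e_a,e_b)^2\le c\tr E_t=c$. Also $\|QH(S)\|/R\le1$. Hence $\sum_{a,b}F_0(S,e_a,e_b)^2\le c$. By the little Grothendieck inequality, there is a density matrix $\rho_0$ such that
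\begin{equation}\label{eq:groth}
\sum_{a,b}F_0(S,e_a,e_b)^2\le c\tr(\rho_0S^2)\qquad\text{for all Hermitian }S.
\end{equation}
Put $\rho=(\rho_0+\rho_1+\rho_2)/3$. Let $z$ be the coordinates of $S$ in an orthonormal basis for the Euclidean norm $(\tr\rho S^2)^{1/2}$, so that $\|z\|^2\preceq1$. Write $F_0(S,w,y)=z^TA(w)y$.

Inequality \eqref{eq:groth} gives $\sum_aA_aA_a^T\le cI$. By the Cauchy--Schwarz inequality,
\[\|A_ay\|\le\sqrt3\,\big(\|\rho_1^{-1/2}Z^1(e_a,y)\|+\|\rho_2^{-1/2}Z^2(e_a,y)^\dagger\|\big),\]
so \eqref{eq:factor} gives $\sum_aA_a^TA_a\le cI$. Lemma~\ref{lem:trace} now yields $L(F_0(S,v,y)^k)\le nc^k\|\Psi_{k/2}\|$.

Finally, $(F_0+F_3+F_4)^k\preceq3^{k-1}(F_0^k+F_3^k+F_4^k)$ by repeated squaring. This proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $T(s)=\sum_is_iT_i$. The spectrum of $\sum_is_iB_i$ is symmetric about zero. So the proof of Lemma~\ref{lem:cube}, together with convexity, gives
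\begin{equation}\label{eq:exact}
\ell^2K^*=\max_{s\in\{\pm1\}^\ell}\|T(s)\|_{\op}.
\end{equation}

\begin{lemma}\label{lem:random}
With high probability, $0<\ell^2K^*=O(\sqrt\Delta\log^{3/2}\ell)$.
\end{lemma}
\begin{proof}
Positivity holds as soon as $T\ne0$. For nonempty sets $A,B\subseteq[\ell]$ of sizes $a,b$, let $e(A,B)$ count the nonzero entries $T_{ijh}$ with $j\in A$ and $h\in B$. This is a binomial variable with mean at most $ab\Delta/\ell$. With high probability the following three statements hold.
\begin{enumerate}
\item[(i)] For all $A,B$, we have $e(A,B)\le2\Delta\min\{a,b\}$. Indeed, by the Chernoff bound, each index occurs at most $2\Delta$ times in each position.
\item[(ii)] For all $A,B$, we have $e(A,B)\le\max\{6ab\Delta/\ell,\ 5\max\{a,b\}\log_2\ell\}$. Indeed, a binomial variable exceeds a threshold $t$ of at least six times its mean with probability at most $2^{-t}$, and at most $\ell^{2d}$ pairs have $\max\{a,b\}=d$.
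\item[(iii)] For all sign vectors $s$ and all $x,y\in\{0,\pm1\}^\ell$ with supports $A,B$, we have $|x^TT(s)y|\le3\sqrt{\ell\,e(A,B)}$. Indeed, given the support of $T$, Hoeffding's inequality bounds each failure probability by $2e^{-9\ell/2}$, and there are at most $18^\ell$ triples.
\end{enumerate}
If $e(A,B)\le6ab\Delta/\ell$, then (iii) gives $|x^TT(s)y|\le\sqrt{54ab\Delta}$. Otherwise, multiplying (i) and (ii) gives $|x^TT(s)y|\le e(A,B)\le\sqrt{10ab\Delta\log_2\ell}$. In both cases,
\[|x^TT(s)y|=O\big(\sqrt{\Delta\log\ell}\big)\|x\|\,\|y\|\qquad\text{for }x,y\in\{0,\pm1\}^\ell.\]

Let $x$ now be any unit vector, with absolute entries $t_1\ge\dots\ge t_\ell\ge t_{\ell+1}=0$. Then $x=\sum_a(t_a-t_{a+1})x^{(a)}$, where $x^{(a)}\in\{0,\pm1\}^\ell$ keeps the signs of the $a$ largest entries. Moreover,
\[\sum_a(t_a-t_{a+1})\|x^{(a)}\|\le\sum_at_a\big(\sqrt a-\sqrt{a-1}\big)\le\Big(\sum_{a\le\ell}\frac1a\Big)^{1/2}=O\big(\sqrt{\log\ell}\big).\]
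Decomposing both $x$ and $y$ in this way and using \eqref{eq:exact} proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
For the first claim we use the theorem of Grigoriev and Schoenebeck~\cite{grigoriev,schoenebeck}. For fixed $r$ and $\eta$, a random 3XOR formula with $O(\ell^{3/2-\eta})$ equations has, with high probability, a degree-$r$ pseudo-expectation $L_0$ that satisfies the identities $x_i^2=1$ and all the equations. In particular, $L_0(x^TT(x)x)$ equals the number of equations, which is $(1+o(1))\ell\Delta$.

Substitute $s_{i,\pm}=\pm x_i$ and $y=(x,x,0,0)/\sqrt{2\ell}\in\RR^{4\ell}$. This gives a pseudo-expectation $L$ as in Section~\ref{sec:relax}, with $\langle y,v\rangle=x^TT(x)x/\ell^3$. By (P1),
\[U_r\ge L(\langle y,v\rangle)=(1+o(1))\Delta/\ell^2.\]
Lemma~\ref{lem:random} then gives $U_r/K^*=\Omega(\ell^{1/4-\eta/2}/\log^{3/2}\ell)$, which exceeds $N^{1/4-\eta}$ for large $\ell$.

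For the second claim, suppose that $K^*\le\widehat K\le O(N^{1/4-\eta})K^*$. For any assignment $x$, the number of satisfied equations minus the number of violated ones is $x^TT(x)x$. By \eqref{eq:exact}, this is at most $\ell^3\widehat K$ for every formula. By Lemma~\ref{lem:random}, with high probability
\[\ell^3\widehat K=O\big(\ell^{5/4-\eta}\sqrt\Delta\log^{3/2}\ell\big)=o(\ell\Delta).\]
So $\widehat K$ certifies that no assignment satisfies more than a fraction $1/2+o(1)$ of the equations. \qed
\end{proof}

\end{document}
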